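\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\MC}{\overline{\mathrm{MisCov}}}
\newcommand{\Reg}{\overline{\mathrm{Reg}}}

\begin{document}

\title{The Optimal Coverage--Regret Trade-Off in Online Conformal Prediction with Intermittent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online conformal prediction aims at keeping the long-term miscoverage rate of a set predictor near a target, while incurring a small regret under the quantile loss.
Intermittent mirror online conformal prediction (IM-OCP) attains a coverage error $\mathcal{O}(T^{-\gamma})$ with regret $\mathcal{O}(T^{\max\{\gamma,1-\gamma\}})$, both in expectation.
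This work shows that this trade-off is not optimal, and determines the optimal one.
We introduce exponentially perturbed online conformal prediction (EP-OCP), a constant-memory scheme that accepts prior information and uses only intermittent binary feedback.
EP-OCP attains the same coverage error with regret $\mathcal{O}(\sqrt{T}+T^{\gamma}/\log T)$, and it attains a coverage error $\mathcal{O}(1/(\sqrt{T}\log T))$ with regret $\mathcal{O}(\sqrt{T})$.
A lower bound matches its performance up to universal constants, jointly in the horizon, the coverage tolerance, the feedback probability, and the target miscoverage rate $\alpha\le 1/2$.
Under full feedback, no deterministic scheme can obtain the logarithmic gain.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} predictive model deployed in a changing environment must be recalibrated as it runs, often on the basis of occasional reports about its errors.
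\emph{Online conformal prediction} (OCP) does so by turning the output of the model into prediction sets whose miscoverage rate approaches a target on every data sequence.
Since this property can be met by uninformative sets, OCP schemes are also judged by their \emph{regret} under the quantile loss.

\emph{Adaptive conformal inference} (ACI) \cite{gibbs,decay} controls both quantities through gradient descent, and \emph{intermittent ACI} (I-ACI) \cite{zhao} extends it to sporadic feedback.
\emph{Bayesian ACI} (B-ACI) \cite{zhang} exploits a prior on the scores, but has no long-term coverage guarantee.
\emph{Intermittent mirror OCP} (IM-OCP), due to Wang, Zecchin, and Simeone \cite{wang}, combines a prior, intermittent feedback, and both guarantees.
Later work has provided parameter-free updates \cite{portfolio}, and has addressed corrupted, semi-bandit, and query-only feedback \cite{corrupted,semibandit,beyond}.

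In ACI, I-ACI, and IM-OCP, a single step size governs both criteria, so that a coverage error $T^{-\gamma}$ with $\gamma\ge1/2$ comes with a regret bound of order $T^{\gamma}$.
Ding, Gibbs, and Tibshirani \cite[Sec.~4.3]{ding} ask whether a trade-off between calibration and regret is unavoidable.
The closest results known to us \cite{gui,liang} assume full feedback and replace the regret by the training-conditional coverage error on i.i.d.\ data.
For that criterion, the optimal cumulative cost is exactly of order $T^{\max\{1/2,\gamma\}}$ \cite{gui}.

We show that the answer for the regret is different (see Table~\ref{tab:com}). The contributions are as follows.

\noindent $\bullet$ \textit{Exponentially perturbed OCP (EP-OCP):}
We add to a mirror descent iterate a one-sided random perturbation, whose scale is set by the accumulated coverage error.
With an exponential perturbation, coverage can be corrected at a lower cost in quantile loss than with a deterministic shift.

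\noindent $\bullet$ \textit{Coverage and regret guarantees:}
EP-OCP meets any prescribed non-decreasing budget on the expected cumulative coverage error, whatever the prior, the step sizes, and the feedback probabilities.
It improves the trade-off of \cite{wang} by a logarithmic factor.
The same construction gives B-ACI a coverage guarantee at an additional regret of $o(\sqrt{T})$.

\noindent $\bullet$ \textit{Fundamental limits:}
We characterize the minimax regret under a coverage budget up to universal constants, so that no further improvement in order is possible.
For a single quantile level, with calibration required at all times, this answers the question of \cite{ding}.
We also prove that randomization is necessary under full feedback.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.45}
\caption{Rates for a Fixed Feedback Probability ($1/2<\gamma<1$)}
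\label{tab:com}
\begin{tabular}{@{}c|c|c|c|c@{}}
\hline
Methods & \shortstack{I-ACI\\ \cite{zhao}} & \shortstack{IM-OCP\\ \cite{wang}} & \shortstack{EP-OCP\\ (Cor.~\ref{cor:rates})} & \shortstack{Lower bound\\ (Thm.~\ref{thm:minimax})} \\ \hline\hline
cov.\ error at regret $\sqrt{T}$ & $\frac{1}{\sqrt T}$ & $\frac{1}{\sqrt T}$ & $\frac{1}{\sqrt T\log T}$ & $\frac{1}{\sqrt T\log T}$ \\ \hline
regret at cov.\ error $T^{-\gamma}$ & $T^{\gamma}$ & $T^{\gamma}$ & $\frac{T^{\gamma}}{\log T}$ & $\frac{T^{\gamma}}{\log T}$ \\ \hline
prior information & no & yes & yes & -- \\ \hline
constant memory & yes & yes & yes & -- \\ \hline
\end{tabular}
\end{table}

\section{Background}

\subsection{Online Calibration via Set Prediction}

We adopt the setting of \cite{wang}.
In round $t$, the learner selects a threshold $r_t\in\mathbb{R}$ and outputs the set $\mathcal{C}_t=\{y: s(X_t,y)\le r_t\}$, where $s$ is a score function.
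The true label has score $r_t^*=s(X_t,Y_t)$, and the miscoverage error is $E_t=\ind\{r_t<r_t^*\}$.
Scores lie in $(0,B]$, so that $r_t=0$ forces $E_t=1$ and $r_t=B$ forces $E_t=0$.
Scores in $[0,B]$ are covered by an arbitrarily small shift.

Feedback arrives when $\obs_t=1$, where the variables $\obs_t\sim\mathrm{Bern}(p_t)$ are independent of one another and of the learner's randomization.
It consists of either the bit $E_t$ (\emph{miscoverage error feedback}) or the value $r_t^*$ (\emph{score feedback}).
The data and the probabilities $p_t\in[0,1]$ are arbitrary sequences fixed in advance.
The learner knows $p_t$ at the start of round $t$; Appendix~\ref{app:regret} also treats the case in which $p_t$ is revealed only with the feedback.

Fix a target $\alpha\in(0,1)$ and write $a=\alpha(1-\alpha)$.
The realized and expected coverage errors are
\begin{align}
\mathrm{MisCov}(T)&=\bigg|\frac1T\sum_{t=1}^T E_t-\alpha\bigg|,\\
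\MC(T)&=\bigg|\frac1T\sum_{t=1}^T\E[E_t]-\alpha\bigg| .
\end{align}
The quantile loss and its subgradient are
\begin{equation}
\ell_t(r)=g_t(r)(r-r_t^*),\qquad g_t(r)=\alpha-\ind\{r<r_t^*\},
\end{equation}
and the expected regret is
\begin{equation}\label{eq:regret}
\Reg(T)=\sum_{t=1}^T\E[\ell_t(r_t)]-\min_{u\in\mathbb{R}}\sum_{t=1}^T\ell_t(u).
\end{equation}
The minimum is attained at an empirical quantile $u_T^*\in(0,B]$.
Expectations are over the feedback indicators and the learner's randomization.
As $\obs_t$ is independent of $r_t$, \eqref{eq:regret} equals the importance-weighted regret used in \cite{wang}.
Logarithms are natural.

\subsection{Intermittent Mirror Online Conformal Prediction}

Let $R:\mathbb{R}\to\mathbb{R}$ be differentiable and $\mu$-strongly convex, with mirror map $\mathcal{M}_R=R'$ and Bregman divergence $\mathcal{B}_R(u,v)=R(u)-R(v)-R'(v)(u-v)$.
In \cite{wang}, $R$ is the expected quantile loss under a prior plus a quadratic term, and the update is
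\begin{equation}
\mathcal{M}_R(r_{t+1})=\mathcal{M}_R(r_t)-\eta_t(\alpha-E_t)\frac{\obs_t}{p_t}.
\end{equation}
The choice $R(r)=r^2/2$ gives I-ACI.
For $L$-smooth $R$ and non-increasing step sizes, Theorems~1 and~2 of \cite{wang} state that
\begin{align}
\MC(T)&\le\frac{1}{T\eta_T}\Big(LB+\frac{L\eta_1}{\mu p_{\min}}\Big),\label{eq:oldcov}\\
\Reg(T)&\le\frac{D}{\eta_T}+\frac{1}{2\mu p_{\min}}\sum_{t=1}^T\eta_t,\label{eq:oldreg}
\end{align}
where $p_{\min}=\min_{t\le T}p_t$ and $D$ bounds $\mathcal{B}_R(u_T^*,r_t)$ for $t\le T$.
With $\eta_t\propto t^{\gamma-1}$, the two bounds are of order $T^{-\gamma}$ and $T^{\max\{\gamma,1-\gamma\}}$.

\subsection{Enforcing Coverage via the Accumulated Error}

Conformal PID control \cite{pid} enforces coverage by adding to a forecast a saturating function of the accumulated error.
The truncation rule of Gui, Barber, and Ma \cite{gui} and the barrier rule of Liang, Ren, and Chen \cite{liang} act on the same statistic; see also \cite{hard} on hard coverage constraints.
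The converse in \cite{gui} rests on the fact that the errors of a perfectly calibrated predictor fluctuate, and must be corrected repeatedly if their sum is to remain small.
We use both this control principle and this observation.
What remains to be found is the least quantile loss at which the corrections can be made.

\section{Exponentially Perturbed Online Conformal Prediction (EP-OCP)}

\subsection{Algorithm Development}

EP-OCP stores two numbers: an \emph{anchor} $v_t\in[0,B]$, which controls the regret, and an estimate $S_t$ of the accumulated coverage error.
Its parameters are a non-decreasing \emph{budget} $K_t>0$, a non-decreasing sequence $\Lambda_t\ge1$, a probability $\rho\in(0,1/2]$, non-increasing step sizes $\eta_t>0$, and the regularizer $R$.
We write $k_t=K_t/3$, and we let $\Pi$ denote clipping to $[0,B]$.

Round $t$ is called \emph{active} if
\begin{equation}\label{eq:active}
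\rho\,p_tk_t\ge\Lambda_te^{\Lambda_t}.
\end{equation}
In any other round, feedback is too rare relative to the budget.
EP-OCP then uses the trivial \emph{fallback rule}, which sets $r_t=0$ with probability $\alpha$ and $r_t=B$ otherwise, and it leaves its state unchanged.
Active rounds proceed as follows.

\subsubsection{Potential Encoding the Coverage Budget}
Define the convex potential
\begin{equation}\label{eq:potential}
\Phi_t(x)=\frac{B}{k_t}\Big(\frac{x^2}{\Lambda_t}+(|x|-k_t)_+^2\Big).
\end{equation}
If feedback arrives, the estimate will move to either $S_t^+=S_{t-1}+(1-\alpha)/p_t$ or $S_t^-=S_{t-1}-\alpha/p_t$.
The \emph{correction} is the slope of the potential between these two points,
\begin{equation}\label{eq:theta}
\theta_t=p_t\big[\Phi_t(S_t^+)-\Phi_t(S_t^-)\big].
\end{equation}

\subsubsection{Threshold Selection via Exponential Perturbation}
Draw $\xi_t\sim\mathrm{Bern}(\rho)$ and $Z_t\sim\mathrm{Exp}(1)$ independently, and set
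\begin{equation}\label{eq:threshold}
m_t=\Pi\big(v_t+(1-\rho)\theta_t\big),\quad r_t=\Pi\big(m_t+\xi_t\theta_tZ_t\big).
\end{equation}
Apart from clipping, $r_t$ has mean $v_t+\theta_t$.
However, even a small correction now reaches the full or the empty set with probability at least $\rho e^{-B/|\theta_t|}$, and the outcome of these two sets does not depend on the data.
A correction of size $B/\Lambda_t$, with $\Lambda_t$ logarithmic in the budget, thus already pushes $S_t$ back toward zero.
This is why the curvature of \eqref{eq:potential} on $[-k_t,k_t]$, which determines the cost in regret, can be divided by $\Lambda_t$.

\subsubsection{State Update via Mirror Descent}
The estimate $S_t$ uses all the feedback, whereas the anchor uses only the rounds with $\xi_t=0$:
\begin{align}
S_t&=S_{t-1}+(E_t-\alpha)\frac{\obs_t}{p_t},\label{eq:S}\\
\hat g_t&=(\alpha-E_t)\frac{(1-\xi_t)\,\obs_t}{(1-\rho)\,p_t},\label{eq:ghat}\\
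v_{t+1}&=\Pi\big(\mathcal{M}_R^{-1}(\mathcal{M}_R(v_t)-\eta_t\hat g_t)\big).\label{eq:v}
\end{align}

\subsubsection{Summary}
Algorithm~\ref{alg:ep} collects these steps.
It requires only miscoverage error feedback, and a prior enters through $R$ exactly as in \cite{wang}.

\begin{algorithm}[t]
\SetAlgoVlined
\KwIn{$\alpha$, $R$, $\rho$, and sequences $K_t$, $\Lambda_t$, $\eta_t$}
\textbf{Initialization:} $v_1\in[0,B]$, $S_0=0$\\
\For{$t=1,2,\dots$}{
\eIf{\eqref{eq:active} holds}{
Compute $\theta_t$ by \eqref{eq:theta} and draw $r_t$ by \eqref{eq:threshold}\\
\textbf{Output} $\mathcal{C}_t$\\
Update $S_t$ and $v_{t+1}$ by \eqref{eq:S}--\eqref{eq:v}
}{
Draw $r_t$ by the fallback rule and \textbf{output} $\mathcal{C}_t$\\
Set $S_t=S_{t-1}$, $\hat g_t=0$, $v_{t+1}=v_t$
}}
\caption{EP-OCP}
\label{alg:ep}
\end{algorithm}

\subsection{Theoretical Guarantees}

All results hold for every data sequence and every $T\ge1$, and are proved in the Appendix.
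Let $\mathcal{A}_T$ be the set of active rounds up to time $T$, which is deterministic, and let $N_T=T-|\mathcal{A}_T|$.
As in \cite{wang}, coverage follows from a bound on the state.

\begin{lemma}\label{lem:bounded}
EP-OCP satisfies $|S_t|\le K_t$ for all $t$ and all realizations.
\end{lemma}

\begin{theorem}\label{thm:coverage}
The expected coverage error of EP-OCP satisfies
\begin{equation}\label{eq:newcov}
\MC(T)\le K_T/T .
\end{equation}
Moreover, with $V_T=aN_T+\sum_{t\in\mathcal{A}_T}(1/p_t-1)$,
\begin{equation}\label{eq:rms}
\sqrt{\E[\mathrm{MisCov}(T)^2]}\le\big(K_T+\sqrt{V_T}\big)/T .
\end{equation}
If $p_t=1$ for all $t$, then $\mathrm{MisCov}(T)\le(K_T+N_T)/T$ for all realizations.
\end{theorem}

Unlike \eqref{eq:oldcov}, the bound \eqref{eq:newcov} involves neither the step sizes, nor the prior, nor $p_{\min}$, which may be zero.

The regret analysis follows the drift-plus-penalty method \cite{neely}, and the additive form of \eqref{eq:threshold} is related to the combination of online learners in \cite{cutkosky}.
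The new ingredient is the negative term in the next lemma.
It is the boundary term in the integration-by-parts (Stein) identity for the exponential law \cite{ross}.

\begin{lemma}\label{lem:perturb}
Fix $v,u\in[0,B]$ and $\theta\in\mathbb{R}$, and generate $m$ and $r$ from $(v,\theta)$ as in \eqref{eq:threshold}.
For every $r_t^*\in(0,B]$,
\begin{multline}\label{eq:perturb}
\E[\ell_t(r)-\theta g_t(r)]-\ell_t(u)\\
\le g_t(m)(v-u)-\rho a|\theta|e^{-B/|\theta|},
\end{multline}
where the last term is zero if $\theta=0$.
\end{lemma}

This term cancels the cost of the second, steeper, part of the potential \eqref{eq:potential}.
The remaining cost of enforcing coverage is
\begin{equation}\label{eq:Gamma}
\Gamma_T=aB\bigg(N_T+\sum_{t\in\mathcal{A}_T}\frac{3}{p_tK_t\Lambda_t}\bigg).
\end{equation}

\begin{theorem}\label{thm:regret}
With $D_T=\E[\max_{t\le T}\mathcal{B}_R(u_T^*,v_t)]$, the regret of EP-OCP satisfies
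\begin{equation}\label{eq:newreg}
\Reg(T)\le\frac{D_T}{\eta_T}+\frac{1}{2\mu(1-\rho)}\sum_{t\in\mathcal{A}_T}\frac{\eta_t}{p_t}+\Gamma_T .
\end{equation}
\end{theorem}

The first two terms have the form of \eqref{eq:oldreg}, but the step sizes can now be tuned for regret alone.
In the following rates, constants may depend on all parameters other than $T$ and the data.

\begin{corollary}\label{cor:rates}
Assume $\inf_tp_t>0$.
Let $\eta_t=c/\sqrt t$ and $\Lambda_t=\max\{1,\frac12\log k_t\}$, and fix any $A,c>0$.
\begin{enumerate}
\item For $\gamma\in(0,1)$, the budget $K_t=At^{1-\gamma}$ gives $\MC(T)\le AT^{-\gamma}$ and
\begin{equation}
\Reg(T)=\mathcal{O}\big(\sqrt T+T^{\gamma}/\log T\big).
\end{equation}
\item The budget $K_t=A\sqrt t/(2+\log t)$ gives $\Reg(T)=\mathcal{O}(\sqrt T)$ and
\begin{equation}
\MC(T)\le\frac{A}{\sqrt T\,(2+\log T)} .
\end{equation}
\end{enumerate}
If $p_t=1$ for all $t$, the same coverage rates hold for $\mathrm{MisCov}(T)$ in every realization.
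\end{corollary}

For a fixed $p_t=p<1$, rates faster than $T^{-1/2}$ refer to the expected error, as they do in \cite{wang}.
The bound \eqref{eq:rms} on the realized error then includes a sampling term of order $T^{-1/2}$.

The anchor can also be supplied by any other method.

\begin{corollary}\label{cor:wrapper}
Replace \eqref{eq:v} by any rule that selects $v_t\in[0,B]$ from the observations made before round $t$.
Then Theorem~\ref{thm:coverage} still holds, and
\begin{equation}
\sum_{t=1}^T\E[\ell_t(r_t)]\le\sum_{t=1}^T\E[\ell_t(v_t)]+\Gamma_T .
\end{equation}
\end{corollary}

For example, under score feedback, let $v_t$ be the clipped threshold of B-ACI or of its intermittent version \cite{wang}, and choose $K_t$ and $\Lambda_t$ as in Corollary~\ref{cor:rates} with $\gamma=1/2$.
The expected coverage error is then at most $A/\sqrt T$, and the regret grows by only $\mathcal{O}(\sqrt T/\log T)$.
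The prior-dependent coefficient of $\sqrt T$ in the regret is therefore preserved.

\section{Fundamental Limits}

\subsection{Setting}

Let $p_t=p\in(0,1]$.
A possibly randomized scheme is \emph{$K$-calibrated up to time $T$} if, for every data sequence,
\begin{equation}\label{eq:Kcal}
t\cdot\MC(t)\le K\quad\text{for all }t\le T .
\end{equation}
Both \eqref{eq:oldcov} and \eqref{eq:newcov} are guarantees of this kind.
Let $\mathrm{Reg}^*(T,K,p)$ be the infimum, over such schemes, of the worst-case value of $\Reg(T)$.
The schemes may depend on $T$, $K$, and $p$.

Calibration at a single known time $T$ would entail no trade-off.
To see this for $\alpha\le1/2$ and large $T$, run EP-OCP as in Corollary~\ref{cor:rates} with $K_t=\sqrt t$ until $n=\lceil\sqrt T/\alpha\rceil$ rounds remain.
In those rounds, set $r_t=0$ with probability $\alpha-S_{T-n}/n\in[0,1]$, and $r_t=B$ otherwise.
Since $S_{T-n}$ is an unbiased estimate of the accumulated error, this gives $\MC(T)=0$, and it adds at most $Bn=\mathcal{O}(\sqrt T)$ to the regret.

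\subsection{Results}

\begin{theorem}\label{thm:minimax}
There are universal constants $c_1,c_2>0$ such that, for all $\alpha\in(0,1/2]$, $p\in(0,1]$, $K\ge0$, and $T\ge1$,
\begin{equation}
c_1B(\Psi_1+\Psi_2)\le\mathrm{Reg}^*(T,K,p)\le c_2B(\Psi_1+\Psi_2),
\end{equation}
where
\begin{equation*}
\Psi_1=\min\bigg\{\alpha T,\sqrt{\frac{\alpha T}{p}}\bigg\},\quad
\Psi_2=\frac{\alpha T}{(1+pK)\log(2+pK)} .
\end{equation*}
This holds under both miscoverage error feedback and score feedback.
\end{theorem}

The term $\Psi_1$ is the cost of learning, and has the familiar $\sqrt{T/p}$ form of label-efficient prediction \cite{label}.
The term $\Psi_2$ is the cost of coverage.

Theorem~\ref{thm:minimax} shows that both parts of Corollary~\ref{cor:rates} are optimal for $\alpha\le1/2$.
A scheme with $\MC(t)\le At^{-\gamma}$ for all $t$ satisfies \eqref{eq:Kcal} with $K=AT^{1-\gamma}$.
Its worst-case regret is thus $\Omega(\sqrt T+T^\gamma/\log T)$ if $\gamma<1$, and $\Omega(T)$ if $\gamma=1$.
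Likewise, a worst-case coverage error $o(1/(\sqrt t\log t))$ gives $K=o(\sqrt T/\log T)$, which rules out regret $\mathcal{O}(\sqrt T)$.

\begin{theorem}\label{thm:det}
Let $p=1$ and $\alpha\in(0,1)$.
Every deterministic scheme that is $K$-calibrated up to time $T$ has regret at least $aBT/(8K+4)$ on some data sequence, even under score feedback.
\end{theorem}

Under full feedback, ACI and IM-OCP are deterministic.
Hence no choice of prior or step sizes, and no sharper analysis, can give them the rates of EP-OCP in Table~\ref{tab:com}.

\section{Conclusion}

We have determined, up to universal constants, the least quantile regret compatible with a coverage guarantee that holds at all times, for a constant feedback probability and $\alpha\le1/2$.
When coverage is the dominant cost, the optimum lies a logarithmic factor below the guarantee of IM-OCP, and it is attained by perturbing a mirror descent iterate with exponential noise.
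The study is theoretical, and the size of the gain at practical horizons remains to be measured.
Unknown feedback probabilities and the joint calibration of several quantile levels are left open.

\appendices

\section{Proof of Lemma~\ref{lem:bounded}}

In an active round, \eqref{eq:active} gives $p_tk_t\ge e/\rho>2$.
The interval $J_t=[S_t^-,S_t^+]$ therefore has length $1/p_t\le k_t/2$.
By \eqref{eq:theta}, $\theta_t$ is the average over $J_t$ of
\begin{equation}\label{eq:dPhi}
\Phi_t'(x)=\frac{2B}{k_t}\Big(\frac{x}{\Lambda_t}+\mathrm{sgn}(x)(|x|-k_t)_+\Big).
\end{equation}
If $S_t^-\ge2k_t$, then $\theta_t\ge2B$ and $(1-\rho)\theta_t\ge B$, so that $m_t=r_t=B$ and $E_t=0$.
Thus $S_t>S_{t-1}$ is possible only if $S_t^-<2k_t$, in which case $S_t=S_t^-+1/p_t<3k_t$.

Similarly, if $S_t^+\le-2k_t$, then $\theta_t\le-2B$, so that $m_t=r_t=0$ and $E_t=1$.
Thus $S_t<S_{t-1}$ implies $S_t=S_t^+-1/p_t>-3k_t$.

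Inactive rounds do not change $S_t$.
Since $S_0=0$ and $K_t=3k_t$ is non-decreasing, the claim follows by induction.

\section{Proof of Theorem~\ref{thm:coverage}}

Let $M_T=\sum_{t\le T}(E_t-\alpha)-S_T$.
In an active round, the increment of this process is $(E_t-\alpha)(1-\obs_t/p_t)$.
As $\obs_t$ is independent of $E_t$ and of the past, the increment has conditional mean zero and second moment at most $1/p_t-1$.
In an inactive round, the increment is $E_t-\alpha$, where $E_t\sim\mathrm{Bern}(\alpha)$ is independent of the past.

Hence $M_T$ is a martingale with $\E[M_T]=0$ and $\E[M_T^2]\le V_T$.
Together with Lemma~\ref{lem:bounded}, these facts give \eqref{eq:newcov} and, by Minkowski's inequality, \eqref{eq:rms}.
If $p_t=1$ for all $t$, the increments in active rounds vanish, so that $|M_T|\le N_T$.

\section{Proof of Lemma~\ref{lem:perturb}}

We drop the index $t$.
The loss $\ell$ is Lipschitz with $\ell'=g$ almost everywhere, and $g(0)=\alpha-1$, $g(B)=\alpha$.
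Let $y=\Pi(m+\theta Z)$.

If $\theta>0$, then $\Pr\{y>x\}=e^{-(x-m)/\theta}$ for $x\in[m,B)$, and $y$ has an atom of mass $e^{-(B-m)/\theta}$ at $B$.
Therefore,
\begin{align*}
\E[\ell(y)]&=\ell(m)+\int_m^Bg(x)e^{-(x-m)/\theta}\,\mathrm{d}x,\\
\theta\,\E[g(y)]&=\int_m^Bg(x)e^{-(x-m)/\theta}\,\mathrm{d}x+\alpha\theta e^{-(B-m)/\theta}.
\end{align*}
If $\theta<0$, the same computation gives
\begin{align*}
\E[\ell(y)]&=\ell(m)-\int_0^mg(x)e^{-(m-x)/|\theta|}\,\mathrm{d}x,\\
\theta\,\E[g(y)]&=-\int_0^mg(x)e^{-(m-x)/|\theta|}\,\mathrm{d}x\\
&\quad+(1-\alpha)|\theta|e^{-m/|\theta|}.
\end{align*}
In both cases the integrals cancel upon subtraction.
Since $a\le\min\{\alpha,1-\alpha\}$ and $m\in[0,B]$,
\begin{equation*}
\E[\ell(y)-\theta g(y)]\le\ell(m)-a|\theta|e^{-B/|\theta|},
\end{equation*}
which is trivially true for $\theta=0$ as well.
The threshold $r$ equals $y$ if $\xi=1$ and $m$ if $\xi=0$, so
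\begin{multline}\label{eq:mix}
\E[\ell(r)-\theta g(r)]\\
\le\ell(m)-(1-\rho)\theta g(m)-\rho a|\theta|e^{-B/|\theta|}.
\end{multline}

Let $\tilde m=v+(1-\rho)\theta$, so that $m=\Pi(\tilde m)$.
Then $g(m)(m-\tilde m)\le0$, because $m<\tilde m$ only if $m=B$, where $g>0$, and $m>\tilde m$ only if $m=0$, where $g<0$.
By convexity,
\begin{equation*}
\ell(m)-\ell(u)\le g(m)(m-u)\le g(m)(\tilde m-u).
\end{equation*}
Inserting this in \eqref{eq:mix} gives \eqref{eq:perturb}.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $\E_{t-1}$ denote expectation given the first $t-1$ rounds, which determine $v_t$, $\theta_t$, and $m_t$.

\emph{Step 1: Drift of the potential.}
Consider an active round.
Averaging first over $\obs_t$,
\begin{align}
&\E_{t-1}[\Phi_t(S_t)]-\Phi_t(S_{t-1})\nonumber\\
&=p_t\E_{t-1}\big[E_t\Phi_t(S_t^+)+(1-E_t)\Phi_t(S_t^-)-\Phi_t(S_{t-1})\big]\nonumber\\
&=-\theta_t\E_{t-1}[g_t(r_t)]+\kappa_t,\label{eq:drift}
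\end{align}
where we used $g_t(r_t)=\alpha-E_t$ and set
\begin{equation*}
\kappa_t=p_t\big[\alpha\Phi_t(S_t^+)+(1-\alpha)\Phi_t(S_t^-)-\Phi_t(S_{t-1})\big].
\end{equation*}
Let $C_t$ be the Lipschitz constant of $\Phi_t'$ on $J_t$.
In the Taylor expansion at $S_{t-1}=\alpha S_t^++(1-\alpha)S_t^-$, the linear terms cancel, so
\begin{equation*}
\kappa_t\le\frac{p_tC_t}{2}\cdot\frac{\alpha(1-\alpha)^2+(1-\alpha)\alpha^2}{p_t^2}=\frac{aC_t}{2p_t}.
\end{equation*}
We claim that
\begin{equation}\label{eq:absorb}
\kappa_t-\rho a|\theta_t|e^{-B/|\theta_t|}\le\frac{aB}{p_tk_t\Lambda_t}.
\end{equation}
If $J_t\subseteq[-k_t,k_t]$, then $C_t=2B/(k_t\Lambda_t)$, and the claim follows.
Otherwise, $C_t\le2B/(k_t\Lambda_t)+2B/k_t$, which adds $aB/(p_tk_t)$ to the bound on $\kappa_t$.
In this case, $J_t$ lies in $[k_t/2,\infty)$ or in $(-\infty,-k_t/2]$, because its length is at most $k_t/2$.
By \eqref{eq:dPhi}, $|\theta_t|\ge B/\Lambda_t$.
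As $x\mapsto xe^{-B/x}$ is increasing, \eqref{eq:active} gives
\begin{equation*}
\rho a|\theta_t|e^{-B/|\theta_t|}\ge\frac{\rho aB}{\Lambda_te^{\Lambda_t}}\ge\frac{aB}{p_tk_t},
\end{equation*}
which proves \eqref{eq:absorb}.

\emph{Step 2: One-round inequality.}
Set $\Phi_0=\Phi_1$.
Since $k_t$ and $\Lambda_t$ are non-decreasing, $\Phi_t\le\Phi_{t-1}$ pointwise.
In an active round, $r_t=m_t$ whenever $\xi_t=0$, and hence
\begin{equation}\label{eq:moments}
\E_{t-1}[\hat g_t]=g_t(m_t),\qquad\E_{t-1}[\hat g_t^2]\le\frac{1}{(1-\rho)p_t}.
\end{equation}
Let $u\in[0,B]$ be determined by the first $t-1$ rounds.
Lemma~\ref{lem:perturb}, \eqref{eq:drift}, and \eqref{eq:absorb} yield
\begin{multline}\label{eq:oneround}
\E_{t-1}[\ell_t(r_t)+\Phi_t(S_t)]-\ell_t(u)-\Phi_{t-1}(S_{t-1})\\
\le\E_{t-1}[\hat g_t](v_t-u)+b_t,
\end{multline}
with $b_t=aB/(p_tk_t\Lambda_t)$.
In an inactive round, the expected loss is $\alpha(1-\alpha)r_t^*+(1-\alpha)\alpha(B-r_t^*)=aB$.
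Since $\ell_t(u)\ge0$, \eqref{eq:oneround} then holds with $b_t=aB$.

We have $\sum_{t\le T}b_t=\Gamma_T$, $\Phi_0(S_0)=0$, and $\Phi_T\ge0$.
Summing \eqref{eq:oneround} with the deterministic choice $u=u_T^*$ gives
\begin{equation}\label{eq:linearized}
\Reg(T)\le\E\bigg[\sum_{t=1}^T\hat g_t(v_t-u_T^*)\bigg]+\Gamma_T .
\end{equation}

\emph{Step 3: Mirror descent.}
This step is standard \cite{orabona}.
The point $v_{t+1}$ minimizes $\eta_t\hat g_tv+\mathcal{B}_R(v,v_t)$ over $v\in[0,B]$.
Its optimality condition reads, for $u\in[0,B]$,
\begin{equation*}
\eta_t\hat g_t(v_{t+1}-u)\le\mathcal{B}_R(u,v_t)-\mathcal{B}_R(u,v_{t+1})-\mathcal{B}_R(v_{t+1},v_t).
\end{equation*}
Strong convexity gives $\eta_t\hat g_t(v_t-v_{t+1})-\mathcal{B}_R(v_{t+1},v_t)\le\eta_t^2\hat g_t^2/(2\mu)$.
Add these two inequalities, divide by $\eta_t$, and sum by parts, using that $1/\eta_t$ is non-decreasing.
With \eqref{eq:linearized}, this gives
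\begin{equation}\label{eq:secondmoment}
\Reg(T)\le\frac{D_T}{\eta_T}+\frac1{2\mu}\sum_{t=1}^T\eta_t\E[\hat g_t^2]+\Gamma_T .
\end{equation}
The theorem follows from \eqref{eq:moments}.

\emph{Remark.}
Suppose that $p_t$ is revealed only with the feedback, and that a lower bound $p>0$ on all $p_t$ is known.
Use $\theta_t=\Phi_t'(S_{t-1})$, and replace $p_t$ by $ap$ in \eqref{eq:active}.
Lemma~\ref{lem:bounded}, and hence Theorem~\ref{thm:coverage}, still hold, since $\pm S_{t-1}\ge2k_t$ implies $\pm\theta_t\ge2B$.
By Taylor's theorem, \eqref{eq:drift} holds as an upper bound with $\kappa_t=C_t/(2p_t)$.
When $J_t\not\subseteq[-k_t,k_t]$, we again have $|\theta_t|\ge B/\Lambda_t$, and the new condition gives $\rho a|\theta_t|e^{-B/|\theta_t|}\ge B/(p_tk_t)$.
Theorem~\ref{thm:regret} thus holds with $\Gamma_T/a$ in place of $\Gamma_T$.

\section{Proof of Corollaries~\ref{cor:rates} and~\ref{cor:wrapper}}

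Both budgets in Corollary~\ref{cor:rates} are non-decreasing for $t\ge1$ and tend to infinity.
Since $\Lambda_te^{\Lambda_t}=o(k_t)$ and $\inf_tp_t>0$, all but finitely many rounds are active, so $N_T=\mathcal{O}(1)$.
The coverage claims follow from Theorem~\ref{thm:coverage}.

As $\mathcal{B}_R$ is bounded on $[0,B]^2$, the first two terms of \eqref{eq:newreg} are $\mathcal{O}(\sqrt T)$.
For the first budget, $K_t\Lambda_t=\Omega(t^{1-\gamma}\log t)$, and splitting the sum in \eqref{eq:Gamma} at $t=\sqrt T$ gives $\Gamma_T=\mathcal{O}(T^\gamma/\log T)$.
For the second, $K_t\Lambda_t=\Omega(\sqrt t)$, and so $\Gamma_T=\mathcal{O}(\sqrt T)$.

The proofs of Theorem~\ref{thm:coverage} and of \eqref{eq:oneround} use only that $v_t\in[0,B]$ is determined by the past.
Summing \eqref{eq:oneround} with $u=v_t$ proves Corollary~\ref{cor:wrapper}.

\section{Proof of Theorem~\ref{thm:minimax}: Upper Bound}

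We use only miscoverage error feedback.
Let $K'=\min\{K,\sqrt{\alpha T/p}\}$.

If $pK'<24$, use the fallback rule in every round.
It satisfies \eqref{eq:Kcal} for any $K\ge0$, and its regret is at most $\alpha BT$.
Either $pK<24$, so that $\Psi_2\ge\alpha T/(25\log26)$, or $\sqrt{\alpha Tp}<24$, so that $\Psi_1\ge\alpha T/24$.
The bound follows in both cases.

If $pK'\ge24$, then $K'\le\sqrt{\alpha T/p}=\Psi_1\le\alpha T$.
Run EP-OCP with $R(r)=r^2/2$, $\rho=1/2$, $K_t=K'$, a constant step size $\eta$, and $\Lambda_t=\frac12\log z$, where $z=pK'/3\ge8$.
Then $\Lambda_t\ge1$, and \eqref{eq:active} holds in every round because $\log z\le\sqrt z$.
By Theorem~\ref{thm:coverage}, the scheme satisfies \eqref{eq:Kcal}.
Since $E_t$ is binary,
\begin{equation}\label{eq:square}
(E_t-\alpha)^2=a+(1-2\alpha)(E_t-\alpha).
\end{equation}
Using \eqref{eq:ghat} and Theorem~\ref{thm:coverage} once more,
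\begin{equation*}
\sum_{t=1}^T\E[\hat g_t^2]\le\frac4p\sum_{t=1}^T\E[(E_t-\alpha)^2]\le\frac{4(aT+K')}{p}\le\frac{8\alpha T}{p}.
\end{equation*}
With $D_T\le B^2/2$ and $\eta=B\sqrt{p/(8\alpha T)}$, \eqref{eq:secondmoment} becomes
\begin{equation*}
\Reg(T)\le\sqrt8\,B\Psi_1+\frac{6\alpha BT}{pK'\log(pK'/3)} .
\end{equation*}
If $K'=K$, the last term is at most $13B\Psi_2$, since $1+x\le25x/24$ and $\log(2+x)\le2\log(x/3)$ for $x\ge24$.
If $K'=\sqrt{\alpha T/p}$, it is at most $3B\Psi_1$.

\section{Proof of Theorem~\ref{thm:minimax}: Lower Bound}\label{app:lower}

Fix a scheme with score feedback that satisfies \eqref{eq:Kcal}.
We use a constant input $X_t$ and scores in $[B/2,B]$.
Applying the map $r\mapsto2r/B-1$ to scores and thresholds preserves the errors $E_t$ and multiplies the losses by $2/B$.
We may thus work with scores $x_t\in[0,1]$ and real thresholds $r_t$, and multiply the resulting bounds by $B/2$.

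Let $[r]$ denote $r$ clipped to $[0,1]$, so that $\ell_t(r)\ge\ell_t([r])$.
We will draw the scores independently, which makes $r_t$ independent of $x_t$.
For any fixed $u$, the worst-case regret is at least $\sum_t\E[\ell_t(r_t)-\ell_t(u)]$, where the expectation now includes the scores.
It suffices to obtain lower bounds of order $\Psi_1$ and $\Psi_2$ separately.

\emph{Step 1: The term $\Psi_1$.}
This is a standard two-point argument.
Let $\Delta=\Psi_1/(6T)\le\alpha/6$, and under $\mathbb{P}^\pm$ let the scores be i.i.d.\ $\mathrm{Bern}(\alpha\pm\Delta)$.
The mean loss is affine on $[0,1]$ with slope $\mp\Delta$.
With $\bar r=\frac1T\sum_t[r_t]$, the expected regret is at least $\Delta T(1-\E^+[\bar r])$ against $u=1$ under $\mathbb{P}^+$, and at least $\Delta T\,\E^-[\bar r]$ against $u=0$ under $\mathbb{P}^-$.

Bounding the Kullback--Leibler divergence of one score by its $\chi^2$-divergence, the divergence between the two laws of the feedback is at most
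\begin{equation*}
pT\,\frac{4\Delta^2}{(\alpha-\Delta)(1-\alpha+\Delta)}\le\frac{16pT\Delta^2}{\alpha}\le\frac49 .
\end{equation*}
By Pinsker's inequality, $\E^+[\bar r]-\E^-[\bar r]\le1/2$.
One of the two regrets is therefore at least $\Delta T/4=\Psi_1/24$.

\emph{Step 2: Three score distributions.}
Let $\nu=1+pK$, and set
\begin{equation*}
\delta=\frac{\alpha}{24\nu},\quad\delta_0=\frac{\delta}{10^5},\quad\lambda=\log\frac{\alpha}{2\delta_0},\quad n=\Big\lceil\frac{4\nu}{p\delta}\Big\rceil .
\end{equation*}
These choices give
\begin{equation}\label{eq:n}
n\delta\ge4K,\qquad pn\le\frac{5\nu}{\delta}=\frac{5\alpha}{24\delta^2}=\frac{120\nu^2}{\alpha}.
\end{equation}
If $T<n$, then \eqref{eq:n} implies $\alpha T/\nu\le11\Psi_1$, so that $\Psi_2\le11\Psi_1/\log2$ and Step~1 suffices.
Assume from now on that $T\ge n$.

Define $h(r)=\delta_0e^{\lambda[r]}$, which increases from $h(0)=\delta_0$ to $h(1)=\alpha/2$.
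For $j\in\{0,1,2\}$, let $Q_j$ have density $q_j(x)=\lambda h(x)$ on $(0,1)$, and atoms at $0$ and $1$ of mass
\begin{equation*}
q_j(0)=1-\alpha+\delta_0-j\delta,\qquad q_j(1)=\alpha/2+j\delta .
\end{equation*}
The total mass is one, each atom has mass at least $\alpha/2$, and
\begin{equation}\label{eq:tail}
Q_j\{x>r\}=\alpha+j\delta-h(r)\quad\text{for }r\in[0,1).
\end{equation}

Fix a block $I\subseteq\{1,\dots,T\}$ of $n$ consecutive rounds, and any product law for the scores that precede it.
Let $\mathbb{P}^{(j)}$ be the law obtained when the scores in $I$ are i.i.d.\ from $Q_j$.
Define
\begin{equation*}
H=\frac1n\sum_{t\in I}h(r_t),\qquad H_j=\E^{(j)}[H].
\end{equation*}
We show that coverage forces $H_1$ to be large, that $H_0$ or $H_2$ must then be large, and that either alternative causes regret.

\emph{Step 3: Consequence of coverage.}
For every real $r$,
\begin{equation*}
Q_1\{x>r\}-\alpha\ge\delta-3h(r).
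\end{equation*}
On $[0,1)$, this follows from \eqref{eq:tail}.
For $r<0$, the left side is $1-\alpha\ge\delta$.
For $r\ge1$, the inequality reads $-\alpha\ge\delta-3\alpha/2$, which is true.

Apply \eqref{eq:Kcal} at the two ends of the block, and average over the scores.
This gives
\begin{equation*}
\delta-3H_1\le\frac1n\sum_{t\in I}\E^{(1)}[E_t-\alpha]\le\frac{2K}{n}\le\frac\delta2 ,
\end{equation*}
and hence $H_1\ge\delta/6$.

\emph{Step 4: Change of measure.}
The variable $H$ is a function of the learner's randomization, of the feedback before the block, and of $(\obs_t,\obs_tx_t)_{t\in I}$.
With respect to a common measure, these variables have density
$f_j=\prod_{t\in I:\,\obs_t=1}q_j(x_t)$ under $\mathbb{P}^{(j)}$.
Thus $f_1=e^W\sqrt{f_0f_2}$, where
\begin{equation*}
W=\sum_{t\in I}\obs_t\,w(x_t),\qquad w=\frac12\log\frac{q_1^2}{q_0q_2}.
\end{equation*}
On $(0,1)$, we have $w=0$.
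At each of the two atoms, $q_1^2=q_0q_2+\delta^2$ and $2q_1=q_0+q_2$, so that
\begin{equation*}
0\le w\le\frac{\delta^2}{2q_0q_2}\le\frac{2\delta^2}{\alpha^2},\quad
q_1w\le\frac{\delta^2}{4}\Big(\frac1{q_0}+\frac1{q_2}\Big)\le\frac{\delta^2}{\alpha}.
\end{equation*}
By \eqref{eq:n}, $\E^{(1)}[W]\le2pn\delta^2/\alpha\le1/2$.
The summands of $W$ are independent and lie in $[0,2\delta^2/\alpha^2]$, so the variance of $W$ under $\mathbb{P}^{(1)}$ is at most $(2\delta^2/\alpha^2)\E^{(1)}[W]\le\delta^2/\alpha^2$.
Chebyshev's inequality gives $\mathbb{P}^{(1)}\{W>1\}\le4\delta^2/\alpha^2$.

Since $H\le\alpha/2$, the event $\{W>1\}$ contributes at most $2\delta^2/\alpha\le\delta/12$ to $H_1$.
By Step~3 and the Cauchy--Schwarz inequality,
\begin{equation*}
\frac{\delta}{12}\le\E^{(1)}[H\ind\{W\le1\}]\le e\!\int\! H\sqrt{f_0f_2}\le e\sqrt{H_0H_2}.
\end{equation*}
As $144e^2<1100$, we conclude that
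\begin{equation}\label{eq:product}
H_0H_2\ge\delta^2/1100 .
\end{equation}

\emph{Step 5: Regret within a block.}
By \eqref{eq:tail}, for $x_t\sim Q_j$ and any fixed real $r$,
\begin{align*}
\E[\ell_t(r)-\ell_t(0)]&\ge\int_0^{[r]}\big(h(y)-j\delta\big)\,\mathrm{d}y\\
&=\frac1\lambda\Big(h(r)-\delta_0-j\delta\log\frac{h(r)}{\delta_0}\Big).
\end{align*}
Let $G_j=\frac1n\sum_{t\in I}\E^{(j)}[\ell_t(r_t)-\ell_t(0)]$.
By Jensen's inequality,
\begin{equation*}
\lambda G_j\ge H_j-\delta_0-j\delta\log(H_j/\delta_0).
\end{equation*}
If $H_0\ge2\delta_0$, then $\lambda G_0\ge\delta_0$.
Otherwise, \eqref{eq:product} gives $H_2/\delta>10^5/2200>45$.
The function $y\mapsto y-2\log(10^5y)$ increases for $y\ge2$ and exceeds $14$ at $y=45$, so that $\lambda G_2\ge14\delta-\delta_0\ge\delta_0$.
In either case,
\begin{equation}\label{eq:block}
\max\{G_0,G_2\}\ge\delta_0/\lambda .
\end{equation}

\emph{Step 6: Concatenation.}
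Split the horizon into $\lfloor T/n\rfloor$ blocks of length $n$, followed by a remainder.
Take the blocks in order, and assign to each whichever of $Q_0$ and $Q_2$ attains the maximum in \eqref{eq:block}, given the laws already assigned.
This choice depends on the scheme but not on any realization, and it does not affect earlier blocks.
Use $Q_0$ in the remainder, where each round contributes a non-negative amount because $h\ge\delta_0$.
The expected regret against $u=0$ is then at least
\begin{equation*}
\Big\lfloor\frac Tn\Big\rfloor\frac{n\delta_0}{\lambda}\ge\frac{T\delta_0}{2\lambda}
=\frac{\alpha T}{48\cdot10^5\,\nu\log(12\cdot10^5\nu)} .
\end{equation*}
Since $\nu=1+pK\ge1$, this is at least a universal constant times $\Psi_2$.

\section{Proof of Theorem~\ref{thm:det}}

Rescale as in Appendix~\ref{app:lower}.
Let $U_t=\sum_{i\le t}(E_i-\alpha)$ and $c=1/(2K+1)$.
As there is no randomness, \eqref{eq:Kcal} means that $|U_t|\le K$ on every sequence, and hence
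\begin{equation*}
\tau_t=\tfrac12+c\big(U_{t-1}+\tfrac12-\alpha\big)\in[0,1].
\end{equation*}
Define the scores recursively by $x_t=\ind\{r_t<\tau_t\}$.
This sequence can be fixed in advance because the scheme is deterministic.
It satisfies $E_t=x_t$ and $(\alpha-E_t)(r_t-\tau_t)\ge0$.
For $u\in[0,1]$, it follows that
\begin{align*}
\ell_t(r_t)-\ell_t(u)&=(\alpha-E_t)(r_t-u)\ge(\alpha-E_t)(\tau_t-u)\\
&=(E_t-\alpha)\big(u-\tfrac12\big)-\tfrac c2\big(U_t^2-U_{t-1}^2-a\big),
\end{align*}
where the last step uses \eqref{eq:square}.
Sum over $t$, and take $u=\ind\{U_T>0\}$.
Since $c|U_T|\le1$, the regret is at least
\begin{equation*}
\frac{|U_T|-cU_T^2}{2}+\frac{caT}{2}\ge\frac{aT}{4K+2}.
\end{equation*}
Multiplying by $B/2$ completes the proof.

\end{document}
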